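# From Subspaces to Single Vectors: A Short Proof of the Test-Domain Bound for Noisy Counterfactual Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy Counterfactual Matching (NCM) protects a linear predictor from spurious correlations by making it orthogonal to a subspace estimated from data pairs. Its main guarantee (Bai et al., 2025, Theorem 1) consists of two risk bounds and an estimate of their common misalignment term. The original proof uses three separate derivations, the last of which splits into two cases and imports a result on subspace distances. We prove the whole theorem, with the same constants and for every truncation rank, in three displayed lines. The misalignment term is the maximum of a quadratic form over feasible vectors, so it can be bounded one vector at a time. A single triangle inequality then covers both losses. The same lines yield a sharp form of the misalignment estimate.

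## 1 Introduction

A predictor that relies on spurious features can fail when the environment changes. Pairs of inputs that differ only in such features show the learner which directions to ignore. NCM (Bai et al., 2025) collects the differences of noisy pairs in a matrix and requires the predictor to be orthogonal to its leading $r$ left singular vectors.

For linear causal models, Bai et al. bound the test risk of any such predictor by its training risk plus a misalignment term. They then bound that term by a subspace distance and a tail eigenvalue. Their argument manipulates products of orthonormal bases. Which blocks of these products must be compared depends on whether $r$ is below the spurious dimension, and this forces a case distinction. **Can one argument handle every rank and both losses?**

It can, if we work with a single feasible unit vector $v$. Let $M$ be the second moment of the domain shift, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. For $s\le r$, let $P$ and $\tilde P$ project onto the first $s$ true and estimated directions. Feasibility gives $\tilde Pv=0$, so

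$$v^\top Mv\;\le\;\lambda_1\|Pv\|^2+\lambda_{s+1}\;=\;\lambda_1\|(P-\tilde P)v\|^2+\lambda_{s+1}.$$

This line replaces the entire subspace analysis. Our contributions are as follows.

- We prove the NCM theorem at full strength, with no case distinction, block-matrix estimate, or result on principal angles (Appendix A.2).
- We obtain sharper forms of two of its three bounds from the same proof.
- We derive a bound in terms of pair noise without Wedin's theorem. It recovers the original noise corollary when $r$ is at least the spurious dimension. For smaller $r$, we show that the original corollary can fail.

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, and $\|W\|_{L^p}=(\mathbb E|W|^p)^{1/p}$. Eigenvalues and singular values are listed in decreasing order and extended by zeros. Ties among eigenvectors or singular vectors are broken in any fixed way. An empty matrix has norm zero.

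## 2 Problem Setup

We first write out the linear model of Bai et al. (2025), then the coupling through which they compare domains.

### 2.1 Linear Latent Causal Models

**Definition 1** (Linear Latent SCM Class). *Each domain $e\in\mathcal E$ is an acyclic structural causal model (SCM) with latent variables $\mathbf z\in\mathbb R^m$, label $\mathrm y$, and input $\mathbf x\in\mathbb R^d$:*

$$\mathrm z_i=(A_e\mathbf z)_i+b_{e,i}(\mathbf u_i,\mathrm y),\qquad \mathrm y=g_{\mathrm y}(\mathbf u_{\mathrm y},\mathbf z_{\mathrm{Pa}(\mathrm y)}),\qquad \mathbf x=G\mathbf z+c(\mathbf u_{\mathbf x}).$$

*The term $b_{e,i}$ depends on $\mathrm y$ only if $\mathrm y$ is a parent of $\mathrm z_i$. The maps $g_{\mathrm y},G,c$ and the law of the exogenous noise $\mathbf u$ do not depend on $e$. The intervention set $\mathcal I$ consists of the indices $i$ whose mechanism (row $i$ of $A_e$, together with $b_{e,i}$) varies with $e$. We write $n=|\mathcal I|$ and, as in the original statement, take $n\le d$.*

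**Assumption 1** (Spurious Interventions). *No index in $\mathcal I$ is an ancestor of $\mathrm y$.*

A *counterfactual pair* is obtained by running two domains on the same value of $\mathbf u$. Bai et al. take the following two facts as part of their setup. We verify them in Appendix A.1 for completeness.

**Proposition 1** (Structure of Counterfactual Pairs). *Under Assumption 1, the members of a counterfactual pair have the same label. The input differences of all such pairs lie in one subspace $\mathcal S$ of dimension at most $n$.*

### 2.2 Coupling the Training and Test Domains

Fix a test domain $e^+$. Draw a training domain $e$ with its mixture probability $\mathbb P(e)$, and independently draw $\mathbf u$. Running $e$ and $e^+$ on $\mathbf u$ produces a triple $(\mathbf x,\mathbf x^+,\mathrm y)$ with

$$(\mathbf x,\mathrm y)\sim\mathbb P_{\rm train},\qquad(\mathbf x^+,\mathrm y)\sim\mathbb P_{\rm test}.\tag{1}$$

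Put $\boldsymbol\delta=\mathbf x^+-\mathbf x$. Its second moment, assumed finite, has rank at most $n$:

$$M:=\mathbb E[\boldsymbol\delta\boldsymbol\delta^\top]=\sum_{i=1}^d\lambda_iq_iq_i^\top=Q_n\Lambda_nQ_n^\top.\tag{2}$$

Here $q_1,\dots,q_d$ are orthonormal, $Q_j=[q_1,\dots,q_j]$, and $\Lambda_n=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. In the original notation, $M=M_{e^+,\mathcal E_{\rm train}}$, $\lambda_i=\lambda_i(e^+)$, and $n=|\mathcal I(\mathcal F_{\mathcal E})|$.

For a loss $\ell$ and a parameter $\theta\in\mathbb R^d$, the two risks are

$$R_{\rm train}=\mathbb E\,\ell(\theta^\top\mathbf x,\mathrm y),\qquad R_{\rm test}=\mathbb E\,\ell(\theta^\top\mathbf x^+,\mathrm y).$$

## 3 Noisy Counterfactual Matching and Its Misalignment

**The Constraint.** Let the columns of $\tilde\Delta\in\mathbb R^{d\times k}$ be the differences of $k$ observed pairs. Take a full orthonormal basis of left singular vectors of $\tilde\Delta$. Let $\tilde Q_j$ hold the first $j$ of them and $\tilde Q_{j,\perp}$ the rest. Given $0\le r\le d$, NCM minimizes the training risk over

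$$\mathcal C:=\{\theta\in\mathbb R^d:\theta^\top\tilde Q_r=0\}.$$

**The Misalignment Term.** The quantity that Bai et al. call spurious subspace misalignment is

$$\mu:=\big\|\tilde Q_{r,\perp}^\top Q_n\Lambda_n^{1/2}\big\|.$$

They denote it by $\|\tilde Q_{r,\perp}^\top Q_n\|_{\Lambda_n}$ and spell it out in their equation (37). To state its bound, set

$$s=\min\{r,n\},\qquad P=Q_sQ_s^\top,\qquad\tilde P=\tilde Q_s\tilde Q_s^\top,\qquad D=\operatorname{dist}(\tilde Q_s,Q_s):=\|P-\tilde P\|.$$

## 4 Guarantees for Linear NCM

We state the theorem (Theorem 1), sharpen it (Corollary 2), and then express it in terms of pair noise (Corollary 3).

**Theorem 1** (Test-Domain Error Bound; Bai et al., 2025). *Under Assumption 1, the following hold for every test domain $e^+\in\mathcal E$, every rank $r$, and every $\theta\in\mathcal C$.*

*a) For the log loss $\ell(a,y)=\log(1+\exp(-ya))$ with $y\in\{-1,1\}$,*

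$$R_{\rm test}\le R_{\rm train}+\|\theta\|\,\mu.$$

*b) For the squared error $\ell(a,y)=(a-y)^2$,*

$$R_{\rm test}\le2R_{\rm train}+2\|\theta\|^2\mu^2.$$

*c) The misalignment satisfies*

$$\mu^2\le\lambda_1D^2+\lambda_{s+1}.$$

The proof is in Appendix A.2. Three comments explain why it is short.

**(i) Meaning of the misalignment:** The number $\mu$ is the largest root-mean-square change in score that the shift causes for a feasible predictor of norm at most one. Parts (a) and (b) use that $\theta$ is feasible. Part (c) bounds the change for each feasible predictor.

**(ii) No rank regimes:** The only property of $s$ that the proof needs is $s\le r$. Underestimating the spurious dimension, overestimating it, and unconstrained training ($r=0$) are therefore one calculation.

**(iii) Role of the causal model:** The model enters only through (1) and (2). The proof applies to any model in which these two statements hold.

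**Corollary 2** (Sharper Forms). *In the setting of Theorem 1, parts (b) and (c) improve to*

$$\sqrt{R_{\rm test}}\le\sqrt{R_{\rm train}}+\|\theta\|\,\mu,\qquad\mu^2\le\lambda_1D^2+\lambda_{s+1}(1-D^2).$$

*Suppose $1\le r\le n$ and $r<d$. Then for every $M$ and every prescribed $D\in[0,1]$, some pair matrix $\tilde\Delta$ attains the second bound.*

Bounding one feasible vector at a time also controls the effect of noise directly.

**Corollary 3** (Bound in Terms of Pair Noise). *In the setting of Theorem 1, let $\tilde\Delta=\Delta+\varepsilon$, where the columns of $\Delta$ are exact counterfactual differences and $\operatorname{rank}\Delta=n\ge1$. Let $\sigma_j$ be the singular values of $\Delta$. For every $r$ and every noise matrix $\varepsilon$,*

$$\mu\le\sqrt{\lambda_1}\;\frac{\sigma_{r+1}+2\|\varepsilon\|}{\sigma_n}.$$

**Relation to the Original Noise Bound.** Corollary 3 of Bai et al. (2025) asserts, for the log loss and under a small-noise condition, that

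$$R_{\rm test}\le R_{\rm train}+\|\theta\|\left(\frac{2\sqrt{\lambda_1}\,\|\varepsilon\|}{\sigma_s-\sigma_{s+1}}+\sqrt{\lambda_{s+1}}\right).\tag{3}$$

When $r\ge n$, our corollary and part (a) give exactly (3), with no condition on the noise. When $r<n$, inequality (3) can fail even for $\varepsilon=0$ (Appendix A.5). Its derivation identifies the leading directions of $\Delta$ with those of $M$, and these need not agree. This does not affect Theorem 1.

## 5 Comparison of the Proofs

The only earlier proof of all three parts that we know is in Appendix C.3 of Bai et al. (2025). Table 1 compares it with ours.

Table 1: Steps in the two proofs. Equation numbers refer to the respective papers.

| Step | Bai et al. (2025) | Appendix A.2 |
|---|---|---|
| Relating $\theta^\top M\theta$ to $\mu$ | Six-step matrix computation | Definition of the norm, (4) |
| Part (c) | Two cases and eleven steps, (37)–(47) | One chain, (5) |
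| Tools for part (c) | Block-norm splitting, submatrix comparison, and a subspace-distance result from Chen et al. (2021) | Expansion in an eigenbasis |
| Parts (a) and (b) | A separate derivation for each loss | One chain, (6) |

Steps (38) and (44) of the earlier proof are written as equalities but hold in general only as inequalities. Both go in the direction needed, so that proof is easily repaired. Ours uses neither step.

## 6 Related Works

*Learning from invariant pairs:* Penalties on variation within matched samples appear in Heinze-Deml and Meinshausen (2021) and Mahajan et al. (2021). Theorem 1, the counterfactual coupling, and the reduction of both risks to $\theta^\top M\theta$ are due to Bai et al. (2025). For the log loss, our chain (6) is their Lipschitz and Jensen argument.

A later version of that work (Bai et al., 2026) also compares logistic risks along a coupling. In its main text, the shift moment is bounded by a multiple of a projector, and the finite-pair guarantee assumes a rank at least the spurious dimension. Those statements do not include part (c). Its appendices contain squared-error analogues, which we have not examined.

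*Risk transfer along couplings:* Bounding the change in a Lipschitz expectation by a mean displacement is the elementary half of Kantorovich–Rubinstein duality. It is common in domain adaptation (Shen et al., 2018). Using Minkowski's inequality for root-mean-square errors is equally standard, and we claim neither device as new.

*Approximate dominant subspaces:* Theorem 6 of Drineas and Ipsen (2019), applied to $M^{1/2}$, gives $\mu\le\sqrt{\lambda_1}D+\sqrt{\lambda_{s+1}}$ under gap and dimension conditions. Kahl and Rittich (2017) prove a bound of similar shape for deflated conjugate gradients. Squaring such a bound leaves a cross term, so it does not give part (c).

Our estimate instead follows the classical way of bounding a Rayleigh quotient by a squared sine; see Knyazev and Argentati (2010) for subspace versions. Writing $Pv=(P-\tilde P)v$ when $\tilde Pv=0$ is a familiar step in matrix perturbation theory. The estimate $\sigma_{r+1}+2\|\varepsilon\|$ behind Corollary 3 is Corollary 2.4 of Drineas and Ipsen (2019), whose argument we repeat.

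## 7 Conclusion and Discussion

The NCM guarantee follows from one quadratic form restricted to the feasible set. This view removes the rank cases and the subspace machinery, and it gives the sharp misalignment estimate at no extra cost. Like the original theorem, the result concerns population risks of linear predictors. It does not control the training risk lost by imposing the constraint.

## References

- R. Bai, Y. Ji, Z. Zhou, and D. I. Inouye. From invariant representations to invariant data: Provable robustness to spurious correlations via noisy counterfactual matching. Earlier version of arXiv:2505.24843, 2025. Numbering follows the conference submission.
- R. Bai, E. Currie, Y. Ji, M. Kim, Z. Zhou, and D. I. Inouye. GRIT: Out-of-distribution robustness from finite and noisy invariant pairs. Revised version of arXiv:2505.24843, 2026.
- Y. Chen, Y. Chi, J. Fan, and C. Ma. Spectral methods for data science: A statistical perspective. *Foundations and Trends in Machine Learning*, 2021. arXiv:2012.08496.
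- P. Drineas and I. C. F. Ipsen. Low-rank matrix approximations do not need a singular value gap. *SIAM J. Matrix Anal. Appl.*, 2019. Numbering follows arXiv:1801.00670.
- C. Heinze-Deml and N. Meinshausen. Conditional variance penalties and domain shift robustness. *Machine Learning*, 2021. arXiv:1710.11469.
- K. Kahl and H. Rittich. The deflated conjugate gradient method: Convergence, perturbation and accuracy. *Linear Algebra Appl.*, 2017. arXiv:1209.1963.
- A. V. Knyazev and M. E. Argentati. Rayleigh–Ritz majorization error bounds with applications to FEM. *SIAM J. Matrix Anal. Appl.*, 2010. arXiv:math/0701784.
- D. Mahajan, S. Tople, and A. Sharma. Domain generalization using causal matching. *ICML*, 2021.
- J. Shen, Y. Qu, W. Zhang, and Y. Yu. Wasserstein distance guided representation learning for domain adaptation. *AAAI*, 2018.

# Appendix

## A Proofs

### A.1 Proof of Proposition 1

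*Proof.* Fix $\mathbf u$. The label and its ancestors have the same mechanisms in every domain. By induction along the causal order, they take the same values.

For $i\notin\mathcal I$, subtracting the $i$-th equations of two domains therefore gives $((I-A_e)(\mathbf z-\mathbf z'))_i=0$. These $m-n$ rows of $I-A_e$ do not depend on $e$. They are linearly independent, because acyclicity makes $A_e$ nilpotent and hence $I-A_e$ invertible. Their common kernel $\mathcal K$ thus has dimension $n$, and $\mathbf x-\mathbf x'=G(\mathbf z-\mathbf z')$ lies in $\mathcal S:=G\mathcal K$. $\square$

### A.2 Proof of Theorem 1

*Proof.* The map $w\mapsto v=\tilde Q_{r,\perp}w$ is an isometry onto $\mathcal C$, and $\|\Lambda_n^{1/2}Q_n^\top v\|^2=v^\top Mv$ by (2). Since a matrix and its transpose have the same norm,

$$\mu^2=\max\{v^\top Mv:\ v\in\mathcal C,\ \|v\|\le1\}.\tag{4}$$

*Part (c).* Every $v$ in (4) has $\tilde Pv=0$, because $s\le r$. Bounding $\lambda_i$ by $\lambda_1$ for $i\le s$, and by $\lambda_{s+1}$ for $i>s$, gives

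$$v^\top Mv=\sum_i\lambda_i(q_i^\top v)^2\le\lambda_1\|Pv\|^2+\lambda_{s+1}=\lambda_1\|(P-\tilde P)v\|^2+\lambda_{s+1}\le\lambda_1D^2+\lambda_{s+1}.\tag{5}$$

*Parts (a) and (b).* Each loss has the form $\varphi^p$, where $\varphi\ge0$ is 1-Lipschitz in the score. For the log loss, take $p=1$; its derivative $-y/(1+\exp(ya))$ lies in $[-1,1]$. For the squared error, take $p=2$ and $\varphi(a,y)=|a-y|$.

Thus $\varphi(\theta^\top\mathbf x^+,\mathrm y)\le\varphi(\theta^\top\mathbf x,\mathrm y)+|\theta^\top\boldsymbol\delta|$. Apply in turn the triangle inequality in $L^p$, the inequality $\|\cdot\|_{L^p}\le\|\cdot\|_{L^2}$, and (4):

$$R_{\rm test}^{1/p}\le R_{\rm train}^{1/p}+\|\theta^\top\boldsymbol\delta\|_{L^p}\le R_{\rm train}^{1/p}+\sqrt{\theta^\top M\theta}\le R_{\rm train}^{1/p}+\|\theta\|\,\mu.\tag{6}$$

For $p=1$ this is (a). For $p=2$, squaring and using $(a+b)^2\le2a^2+2b^2$ gives (b). $\square$

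### A.3 Proof of Corollary 2

*Proof.* The first bound is (6) with $p=2$. For the second, keep the weight of the tail in (5):

$$v^\top Mv\le\lambda_1\|Pv\|^2+\lambda_{s+1}(1-\|Pv\|^2).$$

The right side is nondecreasing in $\|Pv\|$, and $\|Pv\|\le D$ as before.

For equality, note that $s=r$, and write the prescribed distance as $\sin\alpha$ with $\alpha\in[0,\pi/2]$. Take

$$\tilde\Delta=[\cos\alpha\,q_1-\sin\alpha\,q_{s+1},\ q_2,\dots,q_s].$$

Then $P-\tilde P$ vanishes on the orthogonal complement of $\operatorname{span}(q_1,q_{s+1})$. On that plane its matrix is

$$\sin\alpha\begin{pmatrix}\sin\alpha&\cos\alpha\\ \cos\alpha&-\sin\alpha\end{pmatrix},$$

so $D=\sin\alpha$. The unit vector $v=\sin\alpha\,q_1+\cos\alpha\,q_{s+1}$ lies in $\mathcal C$ and satisfies $v^\top Mv=\lambda_1D^2+\lambda_{s+1}(1-D^2)$. $\square$

### A.4 Proof of Corollary 3

*Proof.* By Proposition 1 and the rank assumption, the range of $\Delta$ is $\mathcal S$, which contains the range of $M$. If $\Pi$ is the orthogonal projector onto $\mathcal S$, then

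$$v^\top Mv\le\lambda_1\|\Pi v\|^2\le\lambda_1\|\Delta^\top v\|^2/\sigma_n^2.$$

A vector $v$ in (4) is orthogonal to the first $r$ left singular vectors of $\tilde\Delta$. Hence

$$\|\Delta^\top v\|\le\|\tilde\Delta^\top v\|+\|\varepsilon\|\le\sigma_{r+1}(\tilde\Delta)+\|\varepsilon\|\le\sigma_{r+1}+2\|\varepsilon\|.$$

The last step is Weyl's inequality: $|\sigma_j(B+E)-\sigma_j(B)|\le\|E\|$ for all $j$ and all matrices $B,E$ of equal size. Combining the two displays with (4) proves the claim. $\square$

### A.5 Failure of (3) When $r<n$

Let $\mathbf x=\mathbf z\in\mathbb R^3$, with $\mathrm z_3$ standard normal and $\mathrm y=\operatorname{sign}(\mathrm z_3)$. Three equally likely training domains set $(\mathrm z_1,\mathrm z_2)$ to $(0,0)$, $(2,0)$, and $(0,1)$. The test domain sets it to $(0,8)$. Assumption 1 holds, and $n=2$.

Use exact training pairs with differences $(2,0,0)^\top$ and $(0,1,0)^\top$, and take $r=s=1$. Then $\varepsilon=0$ and $\sigma_1-\sigma_2=1$. The original small-noise condition, read as in Lemma 2 of Bai et al. (2025), is $\|\varepsilon\|<(1-1/\sqrt2)(\sigma_s-\sigma_{s+1})$, and it is satisfied.

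The predictor $\theta=(0,1,0)^\top$ is feasible. Its training scores are $0$ or $1$, so $R_{\rm train}\le1+\log2<2$. The matrix $M$ is supported on the first two coordinates, so $\lambda_2\le M_{11}=4/3$. The right side of (3) is therefore less than $4$.

On the test domain the score is always $8$, while $\mathrm y=-1$ with probability $1/2$. Hence $R_{\rm test}>4$, and (3) fails.
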